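# Spectral Gap and log–Sobolev Constant for Local and Oblivious Exchange Walks on Regular Matroids

Claude

*Autonomous unpublished manuscript*

We bound the spectral gap and log–Sobolev constant of reversible bases–exchange walks on a regular matroid in which the probability of replacing $e$ by $f$ depends only on the pair $(e,f)$, and may vanish for most pairs. The bounds are given by an eigenvalue gap of a matrix indexed by the ground set.

There are two main consequences. First, the walk on spanning trees that moves only one end of one edge at a time has relaxation time at most $2(n-1)$ times that of the random walk on the underlying weighted $n$–vertex graph. Equality holds for complete graphs and cycles. Second, every regular matroid on $m$ elements has a fixed distribution on pairs such that attempting exchanges drawn from it, without looking at the current basis, mixes to the uniform distribution in $O(m\log^4 m)$ steps. For spanning trees of a simple graph the bound is $O(m\log^3 n)$. In the absence of loops and coloops, every fixed distribution needs $\Omega(m)$ steps.

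## 1 Introduction

A simple way to sample a basis of a matroid is to propose swapping one element for another, and to accept whenever the result is again a basis. Broder [4] studied this walk for spanning trees, and Feder and Mihail [11] for balanced matroids. Jerrum and Son [16] proved that if every legal exchange in a balanced matroid has probability $p$, then the spectral gap is at least $2p$ and the log–Sobolev constant is at least $p/2$. For spanning trees of a graph with $n$ vertices and $m$ edges, this gives mixing time $O(mn\log n)$.

Much more is now known. The down–up walk has optimal spectral gap [1] and modified log–Sobolev constant [7] on every matroid, and it yields a sampler for spanning trees that runs in nearly linear time [2]. Ercan [10] gives the sharp universal constants for the walk with constant transition probabilities. Hermon and Salez [15] extend the recursive method of [16] to all measures with the stochastic covering property.

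These results concern walks that give every legal exchange a substantial probability, or that adapt the probabilities to the current basis. Jerrum and Son pointed out that their bound is governed by the least likely transition. It gives nothing for a walk that swaps only adjacent edges of a graph. Nor does it say how much can be gained by proposing some pairs more often than others.

We address both questions for regular matroids. Suppose that a legal exchange of $e$ for $f$ has probability $Q(e,f)$. We attach to $Q$ a number $\gamma(Q)$, the value of a semidefinite program over $m\times m$ matrices. Our main results are that the spectral gap is at least $\gamma(Q)$ (Theorem 4.4), and that the log–Sobolev constant is at least $\gamma(Q)/(3+\log\Delta)$ (Theorem 5.3). Here $\Delta$ is a weighted maximum degree of the bases–exchange graph. The first bound is attained, and the logarithm in the second cannot be removed.

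Our first example is a *local* walk on spanning trees. Choose an edge of the tree and one of its ends, and propose to replace the edge by a random edge at that end. If the random walk on the graph has spectral gap $\lambda_G$, the local walk has gap at least $\lambda_G/2(n-1)$ (Theorem 6.2). Thus, per edge end, the global constraint of remaining a tree never makes relaxation slower than that of a single free walker. This is a spanning–tree counterpart of the inequality in Aldous' spectral gap conjecture, proved for the interchange process by Caputo, Liggett and Richthammer [6]. On simple unweighted expanders of any degree, the local walk mixes in $O(n\log^2 n)$ steps.

Our second example is an *oblivious* walk, which draws pairs independently from a fixed distribution. For spanning trees we draw $\{e,f\}$ in proportion to the electrical current through $f$ when a unit current is sent across $e$. The relaxation time is then at most $m\log n$ on every connected graph, whereas that of the walk in [16] can be as large as $m(n-1)/3$. The analogous rule has relaxation time $O(m\log^2 m)$ on every regular matroid. If there are no loops or coloops, no oblivious rule achieves less than $m/4$ (Theorem 6.8). The proof extends the localization theorem for electrical flows of Schild, Rao and Srivastava [20] from graphs to regular matroids (Theorem 6.6).

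In place of a recursion over minors, we embed functions on bases in an exterior power, following Lyons' treatment of determinantal measures [17]. The passage from an operator to a Markov chain is a ground state transform. It is close to the fixed–node construction of Bravyi, Carleo, Gosset and Liu [3], which turns a gapped Hamiltonian into a rapidly mixing chain. For particles on a ring, an exact correspondence of this kind is studied in [22]. The entropy inequality of Section 5 uses an argument of Frank and Lieb [13].

Our results concern the convergence of these chains. They do not give a faster sampler than [2], since the oblivious rule requires linear algebra in advance. They also do not cover all balanced matroids.

Section 2 recalls the functional inequalities we use, and Section 3 introduces the walks and the parameter $\gamma(Q)$. The spectral gap is treated in Section 4 and the log–Sobolev constant in Section 5. The two applications occupy Section 6.

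## 2 Functional inequalities and mixing time

Let $P$ be a transition matrix on a finite set $\Omega$, reversible with respect to a positive distribution $\pi$. For $g:\Omega\to\mathbb R$ put

$$\mathcal E(g,g)=\frac12\sum_{X,Y}\pi(X)P(X,Y)\,(g(X)-g(Y))^2,\qquad 
\mathcal L_\pi(g)=\mathrm E_\pi\Big[g^2\log\frac{g^2}{\mathrm E_\pi g^2}\Big].$$

Logarithms are natural unless a base is shown. The *spectral gap* $\lambda$ and the *log–Sobolev constant* $\alpha$ are the largest numbers such that

$$\lambda\,\mathrm{Var}_\pi(g)\le\mathcal E(g,g)\qquad\text{and}\qquad\alpha\,\mathcal L_\pi(g)\le\mathcal E(g,g)$$

for all $g$. The *relaxation time* is $1/\lambda$.

To avoid periodicity, we let steps occur at the times of a Poisson process of rate 1. The transition matrix at time $t$ is then $P_t=e^{-t(I-P)}$, and time equals the expected number of steps. The *mixing time* $\tau$ is the least $t$ such that $\|P_t(X,\cdot)-\pi\|_{\rm TV}\le e^{-1}$ for all $X$. With $\pi_*=\min_X\pi(X)$, we have the standard bounds [8]

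$$\frac{1-\log 2}{\lambda}\;\le\;\tau\;\le\;\frac{\log_+\log(1/\pi_*)}{4\alpha}+\frac2\lambda. \tag{1}$$

We use two further classical facts. The first is Rothaus' lemma [19]:

$$\mathcal L_\pi(g)\le\mathcal L_\pi(g-\mathrm E_\pi g)+2\,\mathrm{Var}_\pi(g). \tag{2}$$

The second is the Golden–Thompson inequality, $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for real symmetric matrices $S,S'$.

## 3 Exchange walks and separating matrices

Let $\mathcal M$ be a regular matroid of rank $r$ on a ground set $E$ of size $m$. It is represented by an $r\times m$ totally unimodular matrix $A$. Write $\mathcal B$ for its set of bases, and assume $|\mathcal B|\ge2$. Given weights $c_e>0$, let

$$\pi(X)\propto\prod_{e\in X}c_e\qquad(X\in\mathcal B).$$

Let $Q(e,f)\ge0$ be defined for distinct $e,f\in E$ and satisfy $c_eQ(e,f)=c_fQ(f,e)$. The *exchange walk* defined by $Q$ has

$$P(X,X-e+f)=Q(e,f)\qquad\text{whenever } X\text{ and } X-e+f\text{ are bases},$$

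and stays at $X$ with the remaining probability. We assume $Q$ is small enough for that probability to be non–negative. The walk is reversible with respect to $\pi$, so for $Y=X-e+f$,

$$\pi(X)P(X,Y)=\sqrt{\pi(X)\pi(Y)}\,\sqrt{Q(e,f)Q(f,e)}. \tag{3}$$

Put $C=\operatorname{diag}(c)$. Let $H\subseteq\mathbb R^E$ be the row space of $AC^{1/2}$, and let $K$ be the orthogonal projection onto $H$. For a graph, $K$ is the symmetrized transfer current matrix of Burton and Pemantle [5]. The row space of $A$ is determined by $\mathcal M$ up to sign changes of coordinates [18], so the numbers $|K_{ef}|$ depend only on $\mathcal M$ and $c$.

Call a symmetric $m\times m$ matrix $h$ *$\gamma$–separating* if it maps $H$ into $H$, and each of its eigenvalues on $H$ exceeds each of its eigenvalues on $H^\perp$ by at least $\gamma$. Call $h$ *admissible* for $Q$ if

$$|h_{ef}|\le\sqrt{Q(e,f)Q(f,e)}\qquad\text{for all } e\ne f.$$

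The diagonal of $h$ is unrestricted. Define

$$\gamma(Q)=\sup\{\gamma\ge0:\text{ some admissible } h\text{ is $\gamma$–separating}\}.$$

This is a semidefinite program, and its value can only increase when $Q$ increases. The basic example of a separating matrix is $K$ itself, with $\gamma=1$.

We work in the exterior power $\Lambda=\bigwedge^r\mathbb R^E$. Once $E$ is ordered, $\Lambda$ has a standard orthonormal basis indexed by *all* $r$–subsets of $E$. A symmetric matrix $h$ induces a symmetric operator $\hat h$ on $\Lambda$ by

$$\hat h(v_1\wedge\dots\wedge v_r)=\sum_{i=1}^r v_1\wedge\dots\wedge hv_i\wedge\dots\wedge v_r .$$

Three properties follow from the definition.

1. If $v_1,\dots,v_m$ is an orthonormal eigenbasis of $h$ with eigenvalues $\theta_i$, then the vectors $\bigwedge_{i\in S}v_i$ with $|S|=r$ form an orthonormal eigenbasis of $\hat h$, with eigenvalues $\sum_{i\in S}\theta_i$.
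2. The entry $\hat h(X,Y)$ is $\pm h_{ef}$ if $Y=X-e+f$, and is zero if $|X\setminus Y|\ge2$.
3. The operator $e^{\hat h}$ applies $e^h$ to every factor. Hence its $(X,X)$ entry is the principal minor $\det\big((e^h)_{X,X}\big)$.

Let $U$ be an $r\times m$ matrix whose rows form an orthonormal basis of $H$, so that $K=U^TU$ and $UU^T=I$. Let $\psi\in\Lambda$ be the wedge product of these rows. Its coordinates are $\psi(X)=\det U_X$, where $U_X$ consists of the columns indexed by $X$. They are proportional to the maximal minors of $AC^{1/2}$, and $\psi$ is a unit vector. By total unimodularity,

$$\psi(X)^2=\pi(X)\quad\text{for } X\in\mathcal B,\qquad\psi(X)=0\quad\text{otherwise}.$$

Thus $g\mapsto g\psi$, with the product taken coordinatewise, is an isometry from $L^2(\pi)$ into $\Lambda$.

Finally, let $N=\widehat{I-K}$. By property 1, the eigenvalues of $N$ are the integers $k\ge0$, with multiplicities $\binom rk\binom{m-r}k$. Its kernel is spanned by $\psi$.

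## 4 Spectral gap of exchange walks

We show that the Dirichlet form dominates $\gamma(Q)$ times the quadratic form of $N$. The first lemma writes certain quadratic forms as sums of squared differences, with coefficients of either sign.

**Lemma 4.1** *Let $G$ be a symmetric operator on $\Lambda$ with $G\psi=0$. For every $g:\mathcal B\to\mathbb R$,*

$$\langle g\psi,G(g\psi)\rangle=-\frac12\sum_{X,Y\in\mathcal B}G(X,Y)\,\psi(X)\psi(Y)\,(g(X)-g(Y))^2 .$$

*Proof.* Expand the square. The terms containing $g(X)^2$ sum to zero, because $\sum_{Y\in\mathcal B}G(X,Y)\psi(Y)=0$ for every $X$. The same holds for $g(Y)^2$. The mixed terms give the left–hand side. □

Every separating matrix supplies such an operator.

**Lemma 4.2** *Let $h$ be $\gamma$–separating, and put $G_h=\operatorname{tr}(hK)\,I-\hat h$. Then $G_h\psi=0$ and $G_h\succeq\gamma N$.*

*Proof.* Choose an orthonormal eigenbasis $v_1,\dots,v_m$ of $h$ whose first $r$ vectors span $H$. The vector $\bigwedge_{i\in S}v_i$ is an eigenvector of $N$ with eigenvalue $k=|S\setminus[r]|$. It is also an eigenvector of $G_h$, with eigenvalue

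$$\sum_{i\in[r]\setminus S}\theta_i-\sum_{i\in S\setminus[r]}\theta_i .$$

Each sum has $k$ terms, so this is at least $k\gamma$. For $S=[r]$ the vector is $\pm\psi$ and the eigenvalue is zero. □

**Lemma 4.3** *For every $g:\mathcal B\to\mathbb R$,*

$$\mathcal E(g,g)\ge\gamma(Q)\,\langle g\psi,N(g\psi)\rangle .$$

*Proof.* Let $h$ be admissible and $\gamma$–separating. For distinct bases $X,Y$, property 2 and (3) give

$$|G_h(X,Y)\,\psi(X)\psi(Y)|\le\pi(X)P(X,Y).$$

Lemma 4.1 therefore yields $\langle g\psi,G_h(g\psi)\rangle\le\mathcal E(g,g)$. Apply Lemma 4.2 and take the supremum over $\gamma$. □

**Theorem 4.4** *The exchange walk defined by $Q$ on a regular matroid satisfies*

$$\lambda\ge\gamma(Q).$$

*Moreover, for every $t\ge0$,*

$$\sum_{X\in\mathcal B}\pi(X)\,\|P_t(X,\cdot)-\pi\|_{\rm TV}^2\le\frac14\Big(\exp\big(r(m-r)\,e^{-2\gamma(Q)t}\big)-1\Big). \tag{4}$$

*Proof.* The kernel of $N$ is spanned by $\psi$, and its other eigenvalues are at least 1. Hence

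$$\langle g\psi,N(g\psi)\rangle\ge\|g\psi\|^2-\langle g\psi,\psi\rangle^2=\mathrm{Var}_\pi(g), \tag{5}$$

and the first claim follows from Lemma 4.3.

By Lemma 4.3 and the minimax principle, the $j$th smallest eigenvalue of $I-P$ is at least $\gamma(Q)$ times the $j$th smallest eigenvalue of $N$. Therefore

$$\operatorname{tr}P_{2t}\le\sum_k\binom rk\binom{m-r}k e^{-2\gamma(Q)tk}\le\exp\big(r(m-r)\,e^{-2\gamma(Q)t}\big).$$

Cauchy–Schwarz gives $4\|P_t(X,\cdot)-\pi\|_{\rm TV}^2\le\sum_YP_t(X,Y)^2/\pi(Y)-1$. By reversibility, the $\pi$–average of the right–hand side is $\operatorname{tr}P_{2t}-1$. □

**Remark:** Suppose that all weights are 1 and $Q\equiv p$. Since $K-\frac12I$ has norm $\frac12$, the off–diagonal entries of $K$ have modulus at most $\frac12$. So $2pK$ is admissible, and we recover the bound $\lambda\ge2p$ of [16] for regular matroids.

The two proofs are also related. For adjacent bases put $w(X,Y)=\hat K(X,Y)\psi(X)\psi(Y)$, and let $T=U_X^{-1}U$, with rows indexed by $X$. Cramer's rule gives $w(X,X-e+f)=\pi(X)K_{ef}T_{ef}$. The identities $TK=T$ and $K_{E,X}T=K$ then give, for $e\in X$ and $f\notin X$ respectively,

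$$\sum_{f'}w(X,X-e+f')=(1-K_{ee})\,\pi(X),\qquad\sum_{e'}w(X,X-e'+f)=K_{ff}\,\pi(X).$$

Here $K_{ee}$ is the probability that a random basis contains $e$. Up to normalization, these are the equations of the $\pi$–matchings in [16]. So a single function $w$ serves as a matching for all elements at once. It may take negative values, and Lemma 4.2 takes the place of the recursion.

## 5 log–Sobolev constant of exchange walks

In view of Lemma 4.3, it remains to compare entropy with the quadratic form of $N$. We use the following inequality, whose proof follows Frank and Lieb [13].

**Lemma 5.1** *Let $R$ be a positive definite operator on $\Lambda$, and let $\varphi\in\Lambda$ be a unit vector. Then*

$$\sum_X\varphi(X)^2\log\frac{\varphi(X)^2}{R(X,X)}\le-\langle\varphi,(\log R)\,\varphi\rangle .$$

*Proof.* For $\varepsilon>0$, let $D$ be diagonal with entries $(\varphi(X)^2+\varepsilon)/R(X,X)$. The largest eigenvalue of a symmetric matrix $S$ is at most $\log\operatorname{tr}e^S$. Together with the Golden–Thompson inequality, this gives

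$$\langle\varphi,(\log D+\log R)\varphi\rangle\le\log\operatorname{tr}e^{\log D+\log R}\le\log\operatorname{tr}(DR)=\log(1+\varepsilon\dim\Lambda).$$

Let $\varepsilon\to0$. □

We apply this with $R=e^{-sN}$, whose diagonal can be computed. Write $Y\sim X$ for bases that differ by one exchange, and put

$$\Delta=\max_{X\in\mathcal B}\sum_{Y\sim X}\frac{\pi(Y)}{\pi(X)}.$$

Taking $X$ of least probability shows that $\Delta\ge1$. Also $\Delta\le r(m-r)\max_{e,f}c_f/c_e$. For unit weights, $\Delta$ is the maximum degree of the bases–exchange graph.

**Lemma 5.2** *For every basis $X$ and every $s\ge0$,*

$$e^{-sN}(X,X)\le\pi(X)\exp(e^{-s}\Delta).$$

*Proof.* Write $K_X=U_X^TU_X$ for the principal submatrix of $K$ indexed by $X$, so that $\det K_X=\pi(X)$. Since $e^{-s(I-K)}=K+e^{-s}(I-K)$, property 3 gives

$$e^{-sN}(X,X)=\det\big(K_X+e^{-s}(I-K_X)\big)=\pi(X)\det\big(I+e^{-s}(K_X^{-1}-I)\big).$$

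Let $T=U_X^{-1}U$. Then $TT^T=K_X^{-1}$, and the columns of $T$ indexed by $X$ form an identity matrix. For $e\in X$ and $f\notin X$, Cramer's rule gives $T_{ef}^2=\psi(X-e+f)^2/\psi(X)^2$. Hence $K_X^{-1}-I$ is positive semidefinite, with trace

$$\sum_{e\in X,\,f\notin X}T_{ef}^2=\sum_{Y\sim X}\frac{\pi(Y)}{\pi(X)}\le\Delta .$$

To finish, use $\det(I+S)\le e^{\operatorname{tr}S}$ for $S\succeq0$. □

**Theorem 5.3** *The exchange walk defined by $Q$ on a regular matroid satisfies*

$$\alpha\ge\frac{\gamma(Q)}{3+\log\Delta}.$$

*If $\gamma(Q)>0$ and the ratios of the weights are bounded by a fixed polynomial in $m$, then*

$$\tau=O\big(\gamma(Q)^{-1}\log^2m\big).$$

*Proof.* Suppose first that $\mathrm E_\pi g^2=1$, and put $\varphi=g\psi$. This unit vector is supported on bases. Lemmas 5.1 and 5.2 give

$$\mathcal L_\pi(g)=\sum_{X\in\mathcal B}\varphi(X)^2\log\frac{\varphi(X)^2}{\pi(X)}\le s\,\langle\varphi,N\varphi\rangle+e^{-s}\Delta .$$

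Take $s=\log\Delta$. By homogeneity, every $g$ satisfies

$$\mathcal L_\pi(g)\le(\log\Delta)\,\langle g\psi,N(g\psi)\rangle+\mathrm E_\pi g^2 .$$

Apply this to $g-\mathrm E_\pi g$. Subtracting a constant does not change the quadratic form, because $N\psi=0$. With (2) and (5) we obtain

$$\mathcal L_\pi(g)\le(\log\Delta)\,\langle g\psi,N(g\psi)\rangle+3\,\mathrm{Var}_\pi(g)\le(3+\log\Delta)\,\langle g\psi,N(g\psi)\rangle .$$

Lemma 4.3 now gives the bound on $\alpha$. For polynomially bounded weight ratios, both $\log\Delta$ and $\log_+\log(1/\pi_*)$ are $O(\log m)$, so (1) gives the bound on $\tau$. □

**Remark:** By (4), time $O(\gamma(Q)^{-1}\log m)$ already suffices from all starting bases outside a set of small $\pi$–measure, whatever the weights. Example 6.3 shows that the logarithm in the bound on $\alpha$ is necessary in general. For constant $Q$ and unit weights, the bound $\alpha\ge p/2$ of [16] is better than the one obtained here from $h=2pK$.

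## 6 Applications

Each application consists of exhibiting one admissible separating matrix.

### 6.1 Local exchanges on spanning trees

Let $G$ be a connected graph without loops, with $n$ vertices, positive edge weights $c_e$, and at least two spanning trees. Put $c_v=\sum_{e\ni v}c_e$. The random walk on $G$ leaves $v$ along $e$ with probability $c_e/c_v$. Let $\lambda_G$ be its spectral gap.

**Algorithm 6.1** *From the spanning tree $X$:*

*1.) Choose $e\in X$ uniformly, and choose one of its two ends $v$ uniformly.*

*2.) Choose an edge $f$ at $v$ with probability $c_f/c_v$.*

*3.) Move to $X-e+f$ if this is a spanning tree, and otherwise stay at $X$.*

**Theorem 6.2** *Algorithm 6.1 satisfies*

$$\lambda\ge\frac{\lambda_G}{2(n-1)},\qquad\alpha\ge\frac{\lambda_G}{2(n-1)(3+\log\Delta)}.$$

*If $G$ is simple and the weight ratios are bounded by a fixed polynomial in $n$, then $\tau=O(\lambda_G^{-1}\,n\log^2n)$.*

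*Proof.* The algorithm is the exchange walk with

$$Q(e,f)=\frac{c_f}{2(n-1)}\sum_{v\in e\cap f}\frac1{c_v}.$$

Let $B$ be the signed vertex–edge incidence matrix, let $D=\operatorname{diag}(c_v)$, and put $F=D^{-1/2}BC^{1/2}$. The row space of $F$ is $H$. Take

$$h=\frac{F^TF}{2(n-1)}.$$

For $e\ne f$,

$$|h_{ef}|\le\frac{\sqrt{c_ec_f}}{2(n-1)}\sum_{v\in e\cap f}\frac1{c_v}=\sqrt{Q(e,f)Q(f,e)},$$

so $h$ is admissible.

The matrix $F^TF$ has range $H$ and vanishes on $H^\perp$. Its eigenvalues on $H$ are the non–zero eigenvalues of the normalized Laplacian $FF^T$, and the least of these is $\lambda_G$. Thus $\gamma(Q)\ge\lambda_G/2(n-1)$. Apply Theorems 4.4 and 5.3. □

**Example 6.3** *Complete graphs and cycles:*

On $K_n$ with unit weights and $n\ge3$, each local exchange has probability $p=1/(2(n-1)^2)$, and $\lambda_G=n/(n-1)$. Theorem 6.2 gives $\lambda\ge np$.

Fix a vertex $v$, and let $d$ be its degree in the current tree. Each of the $n-1-d$ tree edges not at $v$ admits exactly one move that increases $d$. If the branches at $v$ have $s_1,\dots,s_d$ vertices, then $\sum_i(n-1-s_i)=(d-1)(n-1)$ moves decrease $d$. The expected change in $d$ is therefore $p\,(2(n-1)-nd)$. So $d-2(n-1)/n$ is an eigenfunction of $I-P$ with eigenvalue $np$, and the bound on $\lambda$ is exact.

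A given edge lies in the tree with probability $2/n$, and is then removed by exactly $n-2$ moves. Its indicator function shows that

$$\alpha\le\frac{(n-2)p}{\log(n/2)}.$$

Hence the bound on $\alpha$ has the correct order.

On the unweighted $n$–cycle, the missing edge moves one place in each direction with probability $1/(4(n-1))$. The gap is $(1-\cos(2\pi/n))/2(n-1)$, again exactly the bound of the theorem.

Equality does not hold on every graph. On a path of triangles joined at cut vertices, $\lambda$ has order $1/n$ although $\lambda_G$ has order $1/n^2$.

### 6.2 Localization in regular matroids

To use a multiple of $K$ as the separating matrix, we must bound the sum of the moduli of its entries. Write $\overline S$ for the entrywise absolute value of a matrix $S$, and $\|\cdot\|$ for the operator norm.

For graphs, Schild, Rao and Srivastava [20] proved $\|\overline K\|=O(\log^2n)$. The sharper bound below and its heat kernel proof are due to Gurel-Gurevich, Nachmias and Sachdeva [14]. We include the argument to keep the paper self–contained.

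**Lemma 6.4** *For a connected graph on $n$ vertices with any positive weights, $\|\overline K\|\le2\log n$.*

*Proof.* Loops give zero rows of $K$, so assume there are none and that $n\ge2$. Let $b_e$ be the column of $B$ indexed by $e$, and let $L=BCB^T$. Then $K_{ef}=\sqrt{c_ec_f}\;b_e^TL^+b_f$, where $L^+$ is the pseudoinverse. It suffices to bound $u^T\overline Ku$ for unit vectors $u$ with positive entries.

Define a probability distribution on vertices by $\nu(v)=\frac12\sum_{e\ni v}u_e^2$. Put $D=\operatorname{diag}(\nu)$ and $k_t=e^{-tD^{-1}L}D^{-1}$. The matrix $k_t$ is symmetric and satisfies $k_{2t}=k_tDk_t$. Each column $k_t^z$ is a probability density with respect to $\nu$. It is positive for $t>0$ and tends to the constant 1 exponentially fast.

Since $Lk_t=-D\,\frac{d}{dt}k_t$, we have $L\int_0^\infty k_tb_f\,dt=b_f$. Consequently

$$b_e^TL^+b_f=2\int_0^\infty\sum_z\nu(z)\,(b_e^Tk_t^z)(b_f^Tk_t^z)\,dt,$$

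and so

$$u^T\overline Ku\le2\sum_z\nu(z)\int_0^\infty\Big(\sum_eu_e\sqrt{c_e}\,|b_e^Tk_t^z|\Big)^2dt. \tag{6}$$

Positive numbers $a,b$ satisfy $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. For $k=k_t^z$, Cauchy–Schwarz therefore bounds the integrand in (6) by

$$\Big(\sum_{e=vv'}u_e^2\,\frac{k(v)+k(v')}2\Big)\Big(\sum_ec_e\,(b_e^Tk)(b_e^T\log k)\Big).$$

The first factor is $\sum_v\nu(v)k(v)=1$. The second is $-\frac d{dt}\sum_v\nu(v)k_t^z(v)\log k_t^z(v)$, whose integral is $\log(1/\nu(z))$. So (6) is at most twice the entropy of $\nu$, which is at most $2\log n$. □

This proof needs vertices, so for regular matroids we pass through Seymour's decomposition.

Say that $y$ *conforms* to $x$ if $y_ex_e>0$ whenever $y_e\ne0$. Call a subspace $V\subseteq\mathbb R^E$ *regular* if each $x\in V$ is a non–negative combination of $\{0,\pm1\}$–vectors of $V$ that conform to $x$. We use the following standard facts [18].

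- The regular subspaces are the row spaces of totally unimodular matrices.
- The supports of the $\{0,\pm1\}$–vectors in such a space are exactly the cocycles of its matroid, that is, the disjoint unions of cocircuits.
- Projecting onto a set of coordinates preserves regularity, and so does requiring some coordinates to vanish. These operations correspond to deletion and contraction.

The next lemma says that, seen from a triangle, any weighted regular matroid looks like three non–negative conductances.

**Lemma 6.5** *Let $W\subseteq\mathbb R^{E'}\times\mathbb R^T$ be regular, and let $Z$ be its projection onto $\mathbb R^T$. Suppose either that $|T|\le1$, or that $|T|=3$ and every vector of $Z$ has coordinate sum zero. Given positive weights on $E'$, there are numbers $c_t\ge0$ for $t\in T$ such that, for all $z\in Z$,*

$$\min\Big\{\sum_{e\in E'}c_ey_e^2:\ (y,z)\in W\Big\}=\sum_{t\in T}c_tz_t^2 .$$

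*Proof.* The left–hand side is a positive semidefinite quadratic form $q(z)$, so the claim is clear if $\dim Z\le1$. Otherwise $Z$ is the plane $z_1+z_2+z_3=0$. Every quadratic form on this plane can be written uniquely as $\sum_tc_tz_t^2$. By symmetry it suffices to show that $c_1\ge0$.

Put $a=(1,-1,0)$ and $b=(1,0,-1)$, so that $2c_1=q(a+b)-q(a)-q(b)$. Take a minimizer $(y,a+b)\in W$, and decompose it into conforming $\{0,\pm1\}$–vectors. Each of these restricts on $T$ to $a$, $b$ or $0$. Grouping them accordingly gives

$$(y,a+b)=(y',a)+(y'',b)+(y''',0),$$

where all three summands lie in $W$ and conform to the sum. Thus $y_e^2\ge(y_e')^2+(y_e'')^2$ for every $e$, and $q(a+b)\ge q(a)+q(b)$. □

We use Seymour's theorem [21] in the tree form of Dinitz and Kortsarz [9]; see also [12]. For every regular matroid $\mathcal M$ on $E$ there is a tree $\mathcal T$, with a regular matroid $\mathcal M_v$ at each node, such that the following hold.

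- Each $\mathcal M_v$ is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel ones. In the last case its rank is at most 5.
- Ground sets at non–adjacent nodes are disjoint. Adjacent nodes share nothing, one element, or a three–element circuit of both.
- $E$ consists of the unshared elements. The cycles of $\mathcal M$ (disjoint unions of circuits) are those subsets of $E$ that are symmetric differences of cycles of the $\mathcal M_v$.

**Theorem 6.6** *For every regular matroid on $m\ge1$ elements and any positive weights,*

$$\|\overline K\|\le2\,(1+\log_2m)(1+2\log4m).$$

*Proof.* We first realize the decomposition over the reals, then split $K$ at a central node, and finally recurse.

*Gluing.* Choose a regular subspace $V_v$ representing each $\mathcal M_v$. The shared triangles at a node are disjoint. After changing signs of coordinates, we may therefore assume that the coordinates on every shared triangle sum to zero. For a subtree $\mathcal S$, let $V_{\mathcal S}$ be the space of vectors on the union of its ground sets whose restriction to each node $v$ lies in $V_v$.

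Each $V_{\mathcal S}$ is regular, by induction on $\mathcal S$. Split $\mathcal S$ at an edge with shared set $T$. Given $x\in V_{\mathcal S}$, decompose it conformally on each side. The non–zero restrictions to $T$ that can occur are $\{0,\pm1\}$–vectors conforming to $x|_T$, with sum zero if $|T|=3$. There are at most two of them, and they are linearly independent. So each has the same total coefficient on both sides, and the summands can be paired after subdividing coefficients. Summands that vanish on $T$ are extended by zero.

The supports of the $\{0,\pm1\}$–vectors of $V_{\mathcal T}$ are exactly the sets that restrict to a cocycle at every node. One inclusion is immediate. For the other, lift such a set to a $\{0,\pm1\}$–vector at each node. Adjacent lifts agree up to an overall sign on their shared set, and these signs can be fixed successively along the tree.

Thus the cocycle space of $V_{\mathcal T}$ is the orthogonal complement, over $GF(2)$, of the sum of the cycle spaces of the $\mathcal M_v$. It follows that the projection $V$ of $V_{\mathcal T}$ onto $E$ represents $\mathcal M$. We may take $H=C^{1/2}V$.

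*Splitting.* Choose a node $o$ such that each component $\mathcal S_i$ of $\mathcal T-o$ contains at most $m/2$ elements of $E$. Let $E_i$ be the set of these elements, and let $E_0$ be the set of elements of $E$ at $o$. Let $T_i$ be the set shared by $o$ and $\mathcal S_i$. Let $W_i$ be the projection of $V_{\mathcal S_i}$ onto $E_i\cup T_i$, and let $Z_i$ be its projection onto $T_i$.

Put $V_o'=\{x\in V_o:x|_{T_i}\in Z_i\text{ for all } i\}$. A regular subspace of the zero–sum plane is the plane itself, a line on which one coordinate vanishes, or zero. So $V_o'$ is obtained from $V_o$ by requiring some coordinates to vanish. By construction,

$$V=\big\{(x|_{E_0},y_1,y_2,\dots):\ x\in V_o',\ (y_i,x|_{T_i})\in W_i\text{ for all } i\big\}.$$

For $z\in Z_i$, let $y_i(z)$ be the minimizer in Lemma 6.5, and let $c_t$ for $t\in T_i$ be the weights supplied by that lemma. Take these weights to be zero if $E_i$ is empty. The map $y_i$ is linear. In the weighted inner product, its values are orthogonal to the regular space $V_i=\{y:(y,0)\in W_i\}$.

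We therefore have an orthogonal decomposition $H=H'\oplus\bigoplus_iH_i$, where

$$H_i=C^{1/2}V_i,\qquad H'=C^{1/2}\big\{(x|_{E_0},\,y_1(x|_{T_1}),\,y_2(x|_{T_2}),\dots):x\in V_o'\big\}.$$

Write $K=K'+\sum_iK_i$ for the corresponding projections. The $K_i$ are supported on the disjoint sets $E_i$.

*The central term.* Every element of $\mathcal M_o$ now has a non–negative weight. Let $H_o=\{(\sqrt{c_e}\,x_e)_e:x\in V_o'\}$, with orthogonal projection $K_o$.

By Lemma 6.5, the map $(\sqrt{c_t}\,z_t)_{t\in T_i}\mapsto C^{1/2}y_i(z)$ is a well–defined isometry on a subspace of $\mathbb R^{T_i}$ of dimension at most 2. Extend it by zero on the orthogonal complement, obtaining a matrix $J_i$ of Frobenius norm at most $\sqrt2$. Let $J$ be the direct sum of the $J_i$ and the identity on $E_0$. Then $J$ maps $H_o$ isometrically onto $H'$, so $K'=JK_oJ^T$. Since $\|\overline J\|\le\sqrt2$,

$$\|\overline{K'}\|\le2\,\|\overline{K_o}\|.$$

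After discarding the coordinates on which it vanishes, $H_o$ is the space of a positively weighted minor of $\mathcal M_o$ with at most $3m$ elements. There are three cases.

- If the minor is graphic, Lemma 6.4 applied to each component gives $\|\overline{K_o}\|\le2\log(3m+1)$.
- If it is cographic, then $I-K_o$ is the projection for a graph with the reciprocal weights. So $\|\overline{K_o}\|\le1+2\log(3m+1)$.
- Otherwise $K_o$ has rank at most 5, and its Frobenius norm gives $\|\overline{K_o}\|\le\sqrt5$.

In every case $\|\overline{K_o}\|\le1+2\log4m$.

*Recursion.* Let $\Phi(m)$ be the supremum of $\|\overline K\|$ over weighted regular matroids with at most $m$ elements, with $\Phi(0)=0$. We have shown that

$$\Phi(m)\le\Phi(\lfloor m/2\rfloor)+2\,(1+2\log4m).$$

The recursion ends after at most $1+\log_2m$ steps. □

### 6.3 Oblivious exchanges

Take unit weights, so that $\pi$ is uniform. Let $q$ be a probability distribution on unordered pairs of distinct elements.

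**Algorithm 6.7** *From the basis $X$:*

*1.) Draw $\{e,f\}$ from $q$.*

*2.) Move to the symmetric difference $X\oplus\{e,f\}$ if this is a basis, and otherwise stay at $X$.*

The whole sequence of proposals can be drawn before the walk starts, and each step needs one test of whether a set is a basis. Define the *electrical rule* by

$$q_{ef}=\frac{|K_{ef}|}{\sigma},\qquad\text{where}\quad\sigma=\sum_{\{e,f\}}|K_{ef}|.$$

Here $\sigma>0$, because a diagonal $K$ would leave only one basis.

**Theorem 6.8** *Let $\mathcal M$ be a regular matroid with $m$ elements and at least two bases.*

*(a) With the electrical rule, Algorithm 6.7 has $1/\lambda=O(m\log^2m)$ and $\tau=O(m\log^4m)$.*

*(b) If $\mathcal M$ is the matroid of a connected graph on $n$ vertices, the same rule has $1/\lambda\le m\log n$ and $\tau=O(m\log n\,\log^2m)$.*

*(c) If $\mathcal M$ has no loops or coloops, then every choice of $q$ has $\lambda\le4/m$, and hence $\tau=\Omega(m)$.*

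*Proof.* The algorithm is the exchange walk with $Q(e,f)=q_{ef}$. For the electrical rule, the matrix $K/\sigma$ is admissible and $(1/\sigma)$–separating. Moreover

$$2\sigma\le\mathbf 1^T\overline K\mathbf 1\le m\,\|\overline K\|.$$

Theorem 6.6 gives $\sigma=O(m\log^2m)$, and Lemma 6.4 gives $\sigma\le m\log n$ for graphs. Parts (a) and (b) follow from Theorems 4.4 and 5.3.

For (c), choose $e$ with $\sum_fq_{ef}\le2/m$. Let $g$ be the indicator of $e\in X$, and let $\rho=\mathrm E_\pi g$, so that $0<\rho<1$. Then $\mathcal E(g,g)$ is the stationary flow out of either level set of $g$. Hence

$$\mathcal E(g,g)\le\frac2m\min\{\rho,1-\rho\}\le\frac4m\,\rho(1-\rho)=\frac4m\,\mathrm{Var}_\pi(g).$$

The bound on $\tau$ follows from (1). □

**Example 6.9** *Comparison with constant transition probabilities:*

Attach a triangle to one vertex of $K_{n-2}$. If all legal exchanges have probability $p$, the triangle contributes the eigenvalue $3p$ to $I-P$. The walk analysed in [16] has $p\le1/(m(n-1))$, so its relaxation time on this graph is at least $m(n-1)/3$. The electrical rule has relaxation time at most $m\log n$.

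More generally, a simple regular matroid of rank $r$ has $O(r^2)$ elements. For these matroids, [16] gives mixing time $O(r^3\log r)$ with constant transition probabilities. The electrical rule gives $O(r^2\log^4r)$.

**Remark:** We do not know whether every balanced matroid, or indeed every matroid, has an oblivious rule that mixes in nearly linear time. The $\pi$–matchings of a balanced matroid are constructed one element at a time. We know of no counterpart there to the single function $w$ of Section 4, with a bound on $|w(X,X-e+f)|/\pi(X)$ that is small for most pairs $(e,f)$.

## References

[1] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In *Proc. 51st STOC*, 2019.

[2] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Proc. 53rd STOC*, 2021.

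[3] S. Bravyi, G. Carleo, D. Gosset and Y. Liu. A rapidly mixing Markov chain from any gapped quantum many-body system. *Quantum*, 7, 2023.

[4] A. Broder. Generating random spanning trees. In *Proc. 30th FOCS*, 1989.

[5] R. Burton and R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Ann. Probab.*, 21, 1993.

[6] P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 23, 2010.

[7] M. Cryan, H. Guo and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.*, 49, 2021.

[8] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

[9] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM J. Comput.*, 43, 2014.

[10] E. Ercan. Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids. arXiv:2611.00626, 2026.

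[11] T. Feder and M. Mihail. Balanced matroids. In *Proc. 24th STOC*, 1992.

[12] F. V. Fomin, P. A. Golovach, D. Lokshtanov and S. Saurabh. Spanning circuits in regular matroids. *ACM Trans. Algorithms*, 15, 2019.

[13] R. L. Frank and E. H. Lieb. Entropy and the uncertainty principle. *Ann. Henri Poincaré*, 13, 2012.

[14] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[15] J. Hermon and J. Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. arXiv:1902.02775, 2019.

[16] M. Jerrum and J.-B. Son. Spectral gap and log-Sobolev constant for balanced matroids. In *Proc. 43rd FOCS*, 2002.

[17] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.

[18] J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011. For regular subspaces see also W. T. Tutte, Lectures on matroids, *J. Res. Nat. Bur. Standards*, 69B, 1965.

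[19] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 64, 1985.

[20] A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. In *Proc. 29th SODA*, 2018.

[21] P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B*, 28, 1980.

[22] A. Zahra, J. Dubail and G. M. Schütz. Exact results for the symmetric Dyson exclusion process. arXiv:2607.28807, 2026.
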